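\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Limit of Priority Algorithms for Chores Allocation, and a Way Past It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study maximin-share (MMS) allocation of indivisible chores with additive costs. The best known ratio, $13/11$, was proved by Huang and Segal-Halevi for the HFFD algorithm. In each round, HFFD gives away the lexicographically largest bundle that some remaining agent accepts.

We show that no other order on bundles does better. Fix any total order on finite sets of chore names before the instance is chosen. For every sufficiently large number of agents and every $\alpha<13/11$, the resulting greedy algorithm fails with thresholds $\alpha\cdot\MMS$, even for identical agents.

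Such an order cannot see the rank of a chore among the chores of the instance, and this restriction matters. We add to HFFD one rule that uses ranks, and compute a $(13/11-10^{-7})$-MMS allocation in polynomial time for any number of agents. Thus $13/11$ is the exact limit of priority algorithms, but not of the problem.
\end{abstract}

\section{Introduction}

A set of indivisible chores has to be divided among $n$ agents, each with her own additive cost function. The \emph{maximin share} of an agent \cite{Bud} is the least $\mu$ such that, by her costs, the chores can be split into $n$ bundles of cost at most $\mu$. It may be impossible to keep all agents within their shares \cite{ARSW}, so one looks for the smallest factor by which the shares must be exceeded.

The best known factor is $13/11$. Huang and Segal-Halevi \cite{HS} proved it for Heterogeneous First Fit Decreasing (HFFD) \cite{HL}, by reducing that algorithm to MultiFit \cite{CGJ}. Their reduction starts from one observation: every allocated bundle is lexicographically at least as large as any available bundle that the last agent would accept.

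The same observation holds for a greedy algorithm based on any total order on bundles. Moreover, the classical bad instance for the lexicographic order \cite{Fri} is solved by a slightly different order. Is there an order with a better ratio? If not, what must an algorithm know in order to do better? We answer both questions.

\subsection{Our contribution}

A \emph{priority algorithm} is HFFD with the lexicographic order replaced by an arbitrary total order on finite sets of chore names. The order may depend on $n$ and on the target ratio, but not on which chores are present or on their costs.

\begin{theorem}[Informal]
For all sufficiently large $n$ and all $\alpha<13/11$, every priority algorithm with thresholds $\alpha\cdot\MMS$ fails on some instance with $n$ identical agents.
\end{theorem}

This is proved in Section~\ref{sec:lower}. By \cite{HS} the bound is tight, so HFFD is an optimal priority algorithm.

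The proof also shows what is missing. To beat $13/11$, one must sometimes trade the fourth chore of a bundle for two smaller ones. This trade is harmful when the two chores are too small, and a fixed order cannot tell the two situations apart. The ranks of the chores can.

\begin{theorem}[Informal]
For any number of agents with additive costs, a $(13/11-10^{-7})$-MMS allocation exists and can be found in polynomial time.
\end{theorem}

This is proved in Section~\ref{sec:upper} and the appendix. The gain is tiny and we have not optimized it. To our knowledge, it is the first guarantee below $13/11$ that holds for all $n$.

\subsection{Related Work}

\subsubsection*{Job scheduling}
MultiFit is due to Coffman, Garey and Johnson \cite{CGJ}. Friesen \cite{Fri} proved the lower bound $13/11$ for it, and Yue \cite{Yue} proved the matching upper bound. Friesen and Langston \cite{FL} gave a refinement with ratio $72/61$ for identical machines. The idea of repairing First Fit Decreasing by trading one item for two smaller ones comes from this line of work; see also \cite{JG}. The new difficulty for chores is that a trade made for one agent must be harmless to all the others.

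\subsubsection*{Chores}
The ratio was lowered from $2$ \cite{ARSW} to $4/3$ \cite{BK}, $11/9$ \cite{HL} and $13/11$ \cite{HS}. The algorithm of \cite{HS} attains $13/11+\epsilon$ in time polynomial in the input and $1/\epsilon$. HFFD gives better results for special cost functions \cite{GHS}. Ezra and Garbuz \cite{EG} showed that no ratio below $31/30$ can be guaranteed, and the recent paper \cite{FG} lists $31/30$ and $13/11$ as the best known bounds.

\subsubsection*{Restricted algorithms}
Lower bounds are known for chores algorithms that see only the agents' rankings \cite{ALW}. Priority algorithms see more, namely which bundles each agent accepts. We borrow the name from \cite{BNR}, where priorities are placed on input items. Using Ramsey's theorem to make an algorithm order-invariant is a standard device \cite{Yao,NS}.

\subsection{Overview of the Technique}
1) For the lower bound, we pass to a set of names on which the order depends only on relative positions. A sequence of test instances then forces a good order to make every choice that First Fit Decreasing makes on Friesen's instance.

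2) For the upper bound, we follow \cite{HS} in keeping only the costs of the last agent, and \cite{CGJ,HS} in passing to a minimal counter-example. We rule it out by weighting arguments. We do not use the known upper bound for MultiFit.

\section{Preliminaries}

\subsection{Agents and Chores}
Agent $i$ has an additive cost function $v_i\ge0$ and maximin share $\MMS_i$. An allocation of all chores is \emph{$\alpha$-MMS} if every agent $i$ bears cost at most $\alpha\cdot\MMS_i$.

Chores are named by distinct positive integers, and chore $c$ \emph{precedes} $c'$ if $c<c'$. We assume that then $v_i(c)\ge v_i(c')$ for all $i$. Finding an $\alpha$-MMS allocation reduces to this identical-order case in polynomial time \cite{HL}. Given a threshold $h_i$, agent $i$ \emph{accepts} a bundle $A$ if $v_i(A)\le h_i$. A bundle is \emph{acceptable} if some remaining agent accepts it.

\subsection{HFFD and Priority Algorithms}
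HFFD runs for $n$ rounds. Each round starts with an empty bundle, scans the remaining chores in order, and adds every chore that keeps the bundle acceptable. An agent who accepts the bundle leaves with it. The algorithm \emph{fails} if a chore remains at the end. With thresholds $\frac{13}{11}\MMS_i$ it never fails \cite{HS}.

\begin{definition}[Priority algorithm]
Let $\succ$ be a total order on the finite subsets of $\mathbb N$. In each of $n$ rounds, the priority algorithm of $\succ$ takes the $\succ$-largest acceptable set of remaining chores, and an agent who accepts it leaves with it.
\end{definition}

HFFD is the priority algorithm of the lexicographic order. An instance may use any finite set of names. The definition covers every order that compares two bundles by the relative positions of their chores. It does not cover algorithms that first rename the chores by their ranks.

\section{From the lexicographic order to other orders}
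Both examples have identical agents, and exponents denote multiplicities.

\begin{example}[Friesen \cite{Fri}]\label{ex:fri}
Take $13$ agents and the chores of eight bins $(40,13,13)$, three bins $(25,25,16)$ and two bins $(25,24,17)$. The MMS is $66$. With a threshold in $[66,78)$, HFFD builds $(40,25)$ eight times, then $(24,24,17)$ and $(17,16,16,16)$. Sixteen chores of cost $13$ remain for three agents, so it fails.
\end{example}

With threshold $77$, taking $(17,16,16,13,13)$ in the tenth round would succeed. This suggests preferring five chores to four whenever the first three are the same. The next example shows the price.

\begin{example}\label{ex:price}
Take $29$ agents and the chores of $27$ bins $(18,15^3)$ and two bins $(7^9)$. The MMS is $63$. Let the threshold be $74.9>\frac{13}{11}\cdot63$. The modified order takes $(18^3,7^2)$ nine times. Then $81$ chores of cost $15$ remain for $20$ agents, who accept only four each.
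\end{example}

\section{A lower bound for every priority order}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is a constant $n_0$ such that for all $n\ge n_0$, all $\alpha\in[1,13/11)$ and every order $\succ$, the priority algorithm of $\succ$ with thresholds $\alpha\cdot\MMS_i$ fails on some instance with $n$ identical agents.
\end{theorem}

Throughout this section $n$ is large, and we suppose that the algorithm never fails on such instances.

\subsection{Types}
Put $K=46$. For each $s\le2K$, color every $s$-subset of $\mathbb N$ by the order that $\succ$ induces on its subsets. Ramsey's theorem gives an infinite set $H$ in which comparisons of bundles of size at most $K$ are preserved by increasing maps. All names are taken from $H$.

A \emph{layout} is a sequence of finite blocks $X_1<\dots<X_b$ of names. The \emph{type} of a bundle $A$ is $(|A\cap X_1|,\dots,|A\cap X_b|)$. We consider only types of sum at most $K$.

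\begin{lemma}\label{lem:types}
For each $b$ there is a total order $\rhd$ on types with the following property. In any layout, and for any family $F$ of types occurring in it, the best bundle with type in $F$ has the $\rhd$-largest type of $F$.
\end{lemma}
\begin{proof}
Order the types by their best bundles in a reference layout with blocks of size $K$. Given another layout, take a third whose blocks are larger than those of both, and let $A$ be its best bundle with type in $F$. Each of the first two layouts is order-isomorphic to a sub-layout of the third that contains $A$. So in both, the best bundle has the type of $A$.
\end{proof}

We may insert or delete an unused block. We may also read the type of a bundle after \emph{merging} adjacent blocks. If $s\rhd s'$, bundles of type $s$ exist, and all of them are acceptable, then the algorithm does not choose type $s'$.

\subsection{Test instances}
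A \emph{pattern} consists of a threshold $\tau$ and $c\le29$ bins of cost at most $\tau/\alpha$, whose chores cost at least $\tau/K$. Its instance has $N=\lfloor(n-1)/c\rfloor$ copies of these bins and one extra chore of cost $\tau/\alpha$. So $\alpha\cdot\MMS=\tau$.

Group the ordinary chores into blocks by cost. While $K$ chores of each cost remain, every round that avoids the extra chore takes the $\rhd$-largest acceptable type. We call it the \emph{preferred} type. It is taken at least $N/K-2$ times.

\begin{lemma}\label{lem:rigid}
Declare some costs large. Suppose every bin of the pattern has exactly $p$ large chores, and no $p+1$ large chores are acceptable together. Then the preferred type has $p$ large chores.
\end{lemma}
\begin{proof}
Otherwise at most $pn-(N/K-2)$ large chores are allocated. Since $n\le cN+c$, this is less than $pcN$ for large $n$.
\end{proof}

In the next two lemmas $\tau=11.9$, so bins of cost $10$ are allowed.

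\begin{lemma}\label{lem:base}
\begin{enumerate}
\item[(a)] For some $i\le1$, we have $(1,i)\rhd(0,j)$ for all $j\le5$.
\item[(b)] $(1,1,0)\rhd(1,0,j)$ for all $j\le2$.
\item[(c)] $(2,0)\rhd(0,j)$ for all $j\le46$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Use the single bin $(8,2)$, with $8$ large. The preferred type is $(1,i)$ with $i\le1$, and $(0,j)$ is acceptable for $j\le5$.

(b) Use the bins $(6,4)$ and $(4,4,2)$, with $6$ and $4$ large. By (a), with the last two blocks merged, the preferred type contains a $6$. By Lemma~\ref{lem:rigid} it is $(1,1,0)$. It beats the acceptable types $(1,0,j)$ for $j\le2$, and $(0,0,j)$ for $j\le5$.

(c) Merging the first two blocks in the last comparison settles $j\le5$. Let $j\ge6$ be minimal with $(0,j)\rhd(2,0)$, and use the bin $(8,\tau/j)$. The preferred type is $(1,i)$ with $i<j/3$, and it beats $(0,j)$. Thus $(0,1,i)\rhd(0,0,j)\rhd(2,0,0)$. Merging the last two blocks gives $(0,i+1)\rhd(2,0)$, against the minimality of $j$.
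\end{proof}

Let $P(p,J)$ be the statement that $(p,0)\rhd(i,j)$ whenever $i<p$ and $i+j\le J$.

\begin{lemma}\label{lem:23}
$P(2,24)$ and $P(3,10)$ hold.
\end{lemma}
\begin{proof}
We treat $p=2$ and then $p=3$. It suffices to consider $i=p-1$. Indeed, for $p=2$ the case $i=0$ is Lemma~\ref{lem:base}(c), and for $p=3$ smaller $i$ follow from $(3,0)\rhd(2,0)$ and $P(2,24)$.

Let $j$ be minimal with $(p-1,j)\rhd(p,0)$, where $j\le23$ for $p=2$ and $j\le8$ for $p=3$. Put
\[
x=\tau/p,\qquad y=12/(p+1),\qquad r=10-py,\qquad e=\min(r,x/j),
\]
with $e=r$ if $j=0$. Use the bins $(x,y^{p-1})$ and $(y^p,e)$, with $x$ and $y$ large. Acceptable bundles have at most $46$ chores if $p=2$, and at most $24$ if $p=3$. So by Lemma~\ref{lem:base}(c) or $P(2,24)$, the preferred type has at least $p-1$ chores of cost $x$. By Lemma~\ref{lem:rigid} it is $(p,0,0)$ or $(p-1,1,\ell)$ for some $\ell$.

Merge the first two blocks. All bundles of type $(p-1,j)$ are acceptable, so the preferred type does not become $(p,0)$. Hence it is $(p-1,1,\ell)$ with $\ell\ge1$. Now $\ell e\le x-y<\min(r,x/3)$, so $e=x/j$ and $\ell+1<j$.

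Merge the last two blocks instead. The preferred type becomes $(p-1,\ell+1)$. By minimality it is beaten by the acceptable type $(p,0)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:4}
$P(4,5)$ holds.
\end{lemma}
\begin{proof}
By $P(3,10)$ it suffices to exclude $(3,j)\rhd(4,0)$ for $j\le2$. Suppose this holds for some $j$, and use the pattern of Example~\ref{ex:price}. Acceptable bundles have at most ten chores, so the preferred type has at least three $18$'s. It is therefore $(4,0,0)$, $(3,1,0)$, or $(3,0,\ell)$ with $\ell\le2$. Merging the first two blocks excludes the first two options.

So at least $9N-K$ rounds take no chore of cost $15$. These chores need $81N/4$ other rounds. For large $n$ the total exceeds $29N+29\ge n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Add $n-13$ chores of cost $66$ to Example~\ref{ex:fri}. The threshold is $66\alpha<78$. Each added chore needs a round of its own, so consider the other rounds, of which there are at most $13$. Acceptable bundles have at most five chores.

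While a $40$ and a $25$ remain, Lemma~\ref{lem:base}(a) forces a $40$ into the bundle. Use the blocks of $40$'s, of $25$'s, and of all other chores. The bundle has type $(1,1,0)$ or $(1,0,j)$ with $j\le2$, so by Lemma~\ref{lem:base}(b) it is $(40,25)$.

After eight such rounds, apply $P(3,10)$ with the first three remaining chores as the first block. It forces $(24,24,17)$, and nothing can be added. Likewise $P(4,5)$ forces $(17,16,16,16)$. Three rounds cannot take the sixteen remaining chores.
\end{proof}

\section{Passing the barrier with ranks}\label{sec:upper}

\begin{algo}\label{alg}
Run HFFD with the following change. Suppose $k$ agents remain, and the remaining chores are $r_1,\dots,r_m$ in order, with $m\ge4k+1$. Let
\[
S=\{r_1,r_2,r_3,r_{4k},r_{4k+1}\}.
\]
If the HFFD bundle contains at most four of $r_1,\dots,r_{4k+1}$ and $S$ is acceptable, then \emph{switch}: discard that bundle and redo the scan, starting from $S$ instead of the empty set.
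\end{algo}

Put $\tau=78-10^{-5}$ and $\gamma=\tau-66$.

\begin{theorem}\label{thm:upper}
If Algorithm~\ref{alg} fails, then the agent $\omega$ of the last round has $h_\omega<\frac{\tau}{66}\MMS_\omega$. Consequently, for additive costs and any $n$, a $(13/11-10^{-7})$-MMS allocation can be computed in polynomial time.
\end{theorem}

\paragraph{Numerical convention.}
In numerical estimates we write $78$ for $\tau$ and $12$ for $\gamma$. The accumulated error in any estimate is below $0.001$. Every comparison that relies on such an estimate has a margin of at least $0.005$, with one exception that is treated explicitly in Section~\ref{app:rest}.

\subsection{The view of the last agent}
From now on there is one cost function $v$, and a chore also denotes its cost.

\begin{definition}[Counter-example]
A counter-example consists of ordered chores, a partition of them into $n$ \emph{bins} of cost at most $66$, and disjoint \emph{bundles} $A_1,\dots,A_n$ that cover all chores except the last one, $z$. Put $L=\tau-z$. For a bundle $A_j$, write $a_1,a_2,\dots$ for its chores. Write $r_1,r_2,\dots$ for the chores of the set $R_j$ that remains after removing $A_1,\dots,A_{j-1}$. Every bundle must satisfy (G) or (D), and also (K).
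\begin{enumerate}
\item[(G)] For every $x\in R_{j+1}$, the chores of $A_j$ that precede $x$ cost more than $\tau-x$.
\item[(D)] $A_j$ contains $r_1,r_2,r_3$ and has at least five chores. With $s=a_1+a_2+a_3$, we have $s\le L<v(A_j)$ and $\frac43s+a_5>\tau$.
\item[(K)] If $|A_j|=4$ and $s=a_1+a_2+a_3\le51$, then at least $4(n-j+1)$ chores of $R_j$ cost more than $(\tau-s)/2$.
\end{enumerate}
\end{definition}

Condition (G) plays the role of the First Fit Valid condition of \cite{HS}. Either (G) or (D) implies $v(A_j)>L$. Averaging gives $L<66$, so
\[
\eps:=z-\gamma>0,\qquad L=66-\eps.
\]

Call $A_j$ \emph{narrow} if the first three chores of $R_j$ (all, if fewer) cost at most $\tau$, and \emph{wide} otherwise. Wide bundles come first and satisfy (G). Narrow bundles contain $r_1,r_2,r_3$.

A bundle satisfying (G) and the premise of (K) is narrow. Indeed, $a_2\ne r_2$ would give $s>39+24$, and otherwise $a_3\ne r_3$ would give $a_1+a_2>52$.

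\begin{lemma}\label{lem:view}
If Algorithm~\ref{alg} fails and $h_\omega\ge\frac\tau{66}\MMS_\omega$, then a counter-example exists.
\end{lemma}
\begin{proof}
An agent with share $0$ accepts everything, so we can scale $v_\omega$ to have share $66$. Her MMS partition gives the bins. Let $z$ be the first unallocated chore, and discard all chores after $z$. A bundle built without switching satisfies (G), since $\omega$ rejected every skipped chore.

We show by backward induction that a switched bundle satisfies (G) or (D). Suppose $k$ agents remain. If $r_1+r_2+r_3>L$, then (G) holds. Otherwise any three remaining chores cost at most $L$, so every later bundle has at least four chores. Hence at least $3+4(k-1)$ remaining chores precede $z$. As $z\notin S$, \emph{all of $S$ precedes $z$}.

So $|A_j|\ge5$, and $v(A_j)>L$ because the scan skipped $z$. The HFFD bundle had at most four of the first $4k+1$ chores, so $\omega$ rejects $\{r_1,\dots,r_4,r_{4k+1}\}$. Since $r_4\le s/3$ and $r_{4k+1}\le a_5$, this proves (D).

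Under the premise of (K), the bundle starts with $r_1,r_2,r_3$, and $s+z\le68<\tau$. By the above, the round did not switch, and at least $4k$ remaining chores precede $z$. So $S$ was defined and not acceptable, whence $2r_{4k}>\tau-s$.
\end{proof}

\subsection{A minimal counter-example}
Fix a counter-example with $n$ minimal. A bundle \emph{dominates} a bin if the chores of the bin can be assigned to chores of the bundle, each receiving at most its own cost. In that case the chores outside the bundle fit into $n-1$ bins \cite{CGJ,HS}.

Deleting a bundle preserves (G) and (D). It also preserves (K) if no narrow bundle comes before it. So neither a wide bundle nor the first narrow bundle dominates a bin. The first two chores of a wide bundle are its \emph{heads}.

\begin{lemma}\label{lem:tidy}
\begin{enumerate}
\item[(a)] Every bin has at least three chores. So $z\le22$, and all chores cost at most $66-2z$.
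\item[(b)] Every bundle has $a_1+a_2<66$.
\item[(c)] If a bin consists of $x,p,q$ in this order, then $x$ is a head. Its bundle has $a_1+a_2+q>\tau$ and $a_1>30$, and its other head exceeds $\gamma+p$. We call $x$ an \emph{owner}.
\item[(d)] Every head exceeds $\gamma+z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P$ be a bin with at most three chores. If $P\subseteq\{z\}$, then $A_1$ dominates it. Otherwise let $A$ be the first bundle that is narrow or meets $P$. All of $P$ remains when $A$ is built, so a narrow $A$ would dominate $P$. Hence $A$ is wide and meets $P$.

(a) If $|P|\le2$, then either $P\subseteq A$, or (G) shows that the missing chore is preceded by a chore of $A\setminus P$. Either way $A$ dominates $P$.

(b) Otherwise the bundle is wide and dominates the bin of $a_1$.

(c) We have $a_1+p\le(66-2z)+(66-z)/2<\tau$. So $a_2$ equals or precedes $p$. As $A$ does not dominate $P$, it has no third chore that equals or precedes $q$. Thus $a_1+a_2+q>\tau$ by (G), and $P$ contains exactly one of $a_1,a_2$.

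If that chore were $p=a_2$, then $a_1>\tau-p-q\ge\gamma+x$, and also $a_1+x>\tau$ by (G). This gives $a_1>45$, against (a). So it is $x$, and the other head exceeds $\tau-x-q\ge\gamma+p$. Adding $a_1>\gamma+q$ and $2a_1+q>\tau$ gives $a_1>30$.

(d) Use induction over the wide bundles. If $a_1$ is an owner, apply (c). Otherwise its bin has at least four chores or contains an earlier head, so $a_1\le66-\gamma-2z$. Then $a_2=r_2$, and $a_1+2a_2>\tau$ gives $a_2>\gamma+z$.
\end{proof}

\begin{lemma}\label{lem:main}
No counter-example exists.
\end{lemma}
The proof is in Appendix~\ref{app}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemmas~\ref{lem:view} and~\ref{lem:main} give the first statement. For the second, we raise thresholds as in \cite{HS}. Start with $h_i$ equal to the larger of her costliest chore and $1/n$ of her total cost. This lies in $[\MMS_i/2,\MMS_i]$. After each failure, multiply $h_\omega$ by $1+10^{-8}$. No threshold ever exceeds $(1+10^{-8})\frac\tau{66}<\frac{13}{11}-10^{-7}$ times the share, so there are $O(n)$ failures.
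\end{proof}

\section{Future Work}
The true ratio of Algorithm~\ref{alg} is open, as is the best ratio of greedy algorithms that may use ranks. Theorem~\ref{thm:lower} needs many agents. For small $n$, we do not know whether some priority order beats the lexicographic one.

\appendix
\section{Ruling out a minimal counter-example}\label{app}

We prove Lemma~\ref{lem:main}. In each of four cases we weight the chores so that the bundles and $z$ together outweigh the bins, which is absurd. The \emph{excess} of a bin is its weight minus the target weight of a bundle. Recall that $z=12+\eps$, up to our convention, and that $L=66-\eps$.

\paragraph{Contraction.}
Let $\{a_1,a_2\}$ be a two-chore bundle. It is wide, and $a_1>L/2$. Since $L/2+\gamma+2z>66$, the bin of $a_1$ has exactly two other chores, and neither is a head. This \emph{pair} costs less than $a_2+\eps$. To \emph{contract} the bundle, delete it and the bin of $a_1$, and put the pair in the place of $a_2$.

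The numbers of bundles and bins remain equal, and we still call them $n$. Each contraction adds one chore and less than $\eps$ to one bin. Hence
\begin{equation}\label{eq:load}
\text{a bin with $m$ chores costs at most } 66+(m-3)\eps=L+(m-2)\eps.
\end{equation}
As all chores cost at least $z$, this forces $m\le5$.

\paragraph{The last short bundles.}
Let $B$ be the last narrow bundle with at most four chores, if there is one. If $|B|=4$, call its chores $q_1,\dots,q_4$; then $q_1>L/4$.

Let $\{t_1,t_2,t_3\}$ be the last narrow three-chore bundle, if there is one. Let $T$ consist of the first three chores of all narrow bundles up to and including it. Every member of $T\setminus\{t_2,t_3\}$ costs at least $t_1>L/3$. So we may exchange its name with $t_1$ and keep $t_1+t_2+t_3>L$. The bins containing $t_1,t_2,t_3$ form the \emph{group}.

\begin{claim}\label{cl:group}
Suppose every bin containing a member of $T$ larger than $L/3$ has four chores. We can choose $t_1$ so that the group has two or three bins and contains no other member of $T$. If it has three bins, any member of $T\setminus\{t_2,t_3\}$ may be chosen.
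\end{claim}
\begin{proof}
Two members larger than $L/3$ cannot share a bin, since $2L/3+2z>66+\eps$. Nor can all of $t_1,t_2,t_3$, since $L+z>66+\eps$. If some member of $T\setminus\{t_2,t_3\}$ shares a bin with $t_2$ or $t_3$, choose it as $t_1$. These two cost at most $66+\eps-2z$, so the third exceeds $24$ and shares its bin with no further member. Otherwise any choice works.
\end{proof}

\paragraph{The cases.}
\emph{Case 1} is that all of the following hold:
\begin{itemize}
\item $\eps>1.34$;
\item $\eps>1.51$, or all chores cost at most $38.67$;
\item the first chore of every wide bundle is an owner.
\end{itemize}
The second condition makes all chores smaller than $\tau/2$, so that every bundle starts with $r_1,r_2$.

If $\eps>1.51$, the third condition is automatic. Indeed, all heads then exceed $\gamma+z>\max(25.5,66-3z)$, so they lie in three-chore bins. Suppose $a_1$ is not an owner. Then $a_1<27$, so $a_2$ is not an owner either. Each of them shares a bin with an owner below $27$, whose other head exceeds $37.5$. Only one bundle can have such heads, so three heads share a bin, which is impossible.

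So outside Case 1 we have $\eps\le1.51$. Put $(f,\sigma)=(13.51,50.97)$ if $\eps\le1.34$, and $(f,\sigma)=(13.67,50.65)$ otherwise. The other cases are taken in order.
\begin{itemize}
\item \emph{Case 2:} $|B|=4$ and $q_1+q_2+q_3\le\sigma$.
\item \emph{Case 3:} $\eps<0.72$ and $16.99<y\le18.01$, where $y=q_1$ if $|B|=4$, and $y=t_3$ if $|B|=3$.
\item \emph{Case 4:} everything else.
\end{itemize}

\subsection{Case 1: a large unallocated chore}
Here $5z>66$, so every bin has three or four chores. Let $h_1,h_2$ be the heads of the last wide bundle, if any. All heads except possibly $h_2$ exceed $30$. So they are owners, and no two heads share a bin.

Fix $\theta$ with $\max(\theta,z)\ge15.6$; for example, $\theta=L/4$ qualifies. Give heads weight $12$. Give any other chore weight $8$ if it exceeds $L/3$, else $7$ if it exceeds $\tau/4$, else $6$ if it exceeds $\theta$, and else $5$. The target is $24$.

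\begin{claim}\label{cl:24}
A bin with no head, or with a head above $L/2$, weighs at most $24$. For $\theta=L/4$, the total excess of all bins is at most $2$.
\end{claim}
\begin{proof}
A bin with no head has four chores. If it is overweight, its weights are termwise at least $(8,7,5,5)$, $(8,6,6,5)$, $(7,7,6,5)$ or $(7,6,6,6)$. It then costs at least $L/3+19.5+2z$, $L/3+31.2+z$, $54.6+z$ or $66.3$. Each of these exceeds $66$.

If a three-chore bin $\{x,p,q\}$ is overweight, then $p>19.5$ and
\[
p+q\ge\min\{L/3+z,\ 19.5+\max(z,15.6)\}>\max(34.8,\,66-L/2).
\]
So $x<\min(31.2,L/2)$, while the other head of its bundle exceeds $31.5$. The bin weighs at most $26$, since $\gamma+z+L/3+19.5>66$.

A head in a four-chore bin must be $h_2\le66-3z<26$. The other chores of that bin are below $14$, so it weighs $27$. In that event Lemma~\ref{lem:tidy}(c) gives $h_1>90-2h_2>38$. So the other chores in the bin of $h_1$ are below $15$, and it weighs $22$.

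Only one bundle has a head above $31.5$ and a head below $31.2$. This proves the bound on the total excess.
\end{proof}

Consider a narrow four-chore bundle before $B$, and suppose the first chore of $B$ exceeds $\theta$. Then $a_1,a_2,a_3>\theta$. If $a_4\le\theta$, then (G), applied to the first chore of $B$, gives $a_1>\tau/4$. So the bundle weighs at least $24$.

Take $\theta=L/4$. Only $\{t_1,t_2,t_3\}$ and $B$ can weigh less than $24$. They weigh at least $20$ and $21$ if $|B|=4$, and at least $18$ if they coincide. If some wide bundle has a third chore, the total weight is therefore at least $24n-7+5+5$, against Claim~\ref{cl:24}. So all wide bundles have two chores, and all heads except possibly $h_2$ exceed $L/2$.

If $h_2$ were in a four-chore bin, then $36+2\eps<h_1\le42-2\eps$, which Case 1 excludes. So with $j$ wide bundles there are exactly $2j$ three-chore bins, and $4n-2j$ chores. Hence $t_1,t_2,t_3$ exist.

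Contract the last wide bundle, if any, and call the enlarged bin \emph{special}. Count each remaining head as two \emph{slots} of half its cost and weight $6$, and any other chore as one slot. Every bin now has four slots. A bin with a head has no other chore above $L/3$, as $5L/6+z>66$. Apply Claim~\ref{cl:group}. If the group has three bins, choose $t_1$ in the special bin when possible.

Now give all of $T$ weight $8$, and cap the weights of the other non-heads at $7$. Choose $\theta$ by the following modes.
\begin{enumerate}
\item If $\eps\le2.1$, and $|B|=3$ or $q_1>50/3$, take $\theta=50/3$.
\item If $\eps\le2.1$ otherwise, take $\theta=(L-50/3)/3$. Then $q_2>\theta>15.7$.
\item If $\eps>2.1$, take $\theta=L/4$.
\end{enumerate}
Only $B$ can be underweight. So the total weight is at least $24n+2$ in modes 1 and 3, and at least $24n+3$ in mode 2.

By Claim~\ref{cl:24}, only the group and the special bin can have positive excess. Suppose the special bin is outside the group and overweight. It costs at most $66+\eps$, which excludes $(8,7,5,5)$ and $(7,7,6,5)$. So its weights are $(7,6,6,6)$, $(8,6,6,5)$ or $(8,6,6,6)$. In mode 1 none is possible, since $19.5+50$ and $L/3+100/3+z$ exceed $66+\eps$. In mode 2 the last is impossible, since $L/3+3\theta>66+\eps$.

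Let $b$ be the sum of (weight $-\,5$) over the slots of the group other than $t_1,t_2,t_3$.

\paragraph{The group has two bins.}
Its five other slots cost less than $132+\eps-L=66+2\eps$. They cost at least $\min(5z,L/2+3z)$, which excludes mode 3. In modes 1 and 2, we have $15.7+4z>66+2\eps$, so $b=0$ and the group has excess $1$. The total excess is at most $1$ in mode 1 and at most $2$ in mode 2, a contradiction.

\paragraph{The group has three bins.}
Its excess is $b-3$. Let $E$ be the cost of its nine other slots minus $9z$. Then $E<24-7\eps$, and $E<24-8\eps$ if the special bin is not in the group.

Put $\rho=L/4-z=4.5-1.25\eps$. A head slot contributes at least $\rho$ to $E$, and there are at most four of them. A chore of weight $6$ contributes at least $\theta-z$. A chore of weight $7$ contributes at least $7.5-\eps\ge2\rho$. A special bin outside the group contains no member of $T$, so its excess is at most $1$.
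\begin{enumerate}
\item In mode 1 we need $b\ge5$. If a chore of weight $7$ occurs, then $E\ge3\rho+7.5-\eps=21-4.75\eps$. Otherwise $E\ge4\rho+\theta-z=68/3-6\eps$. Both exceed $24-7\eps$, since $\eps>4/3$.
\item In mode 2 we have $E\ge b(\theta-z)=b(40/9-4\eps/3)$. We need $b\ge6$, or $b\ge5$ with the special bin outside. The first gives $E>24-7\eps$, since $\eps<8/3$. The second gives $E>24-8\eps$, since $\eps>4/3$.
\item In mode 3, if $\rho<0$ then $E\ge4\rho>24-7\eps$. Otherwise $E\ge b\rho$. We need $b\ge5$, or $b\ge4$ with the special bin outside. But $5\rho>24-7\eps$ and $4\rho>24-8\eps$, since $\eps>2$.
\end{enumerate}
Each mode is contradictory.

\subsection{Case 2: the switch was unavailable}
This is the only case that uses (K). Let $k$ be the number of bundles from $B$ onwards. By (K), at least $4k$ of the chores remaining at that point exceed $f$. By (G), $q_4$ is the fourth of them, so $f<q_4<17$. Also $q_4>L-\sigma$, which gives $q_1\le\sigma-2q_4<21+2\eps$.

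Contract every two-chore bundle with $a_2\le L/2$. Put $u=L/24$; the target is $L=24u$. The chores $q_1,\dots,q_4,t_1,t_2,t_3$ are \emph{exceptional} and weigh their costs. Any other chore $x$ weighs
\[
4u\ \text{ if } x\le f\ (\emph{small}),\qquad 5u\ \text{ if } f<x\le6u\ (\emph{medium}),\qquad (\lceil x/u\rceil-1)u\ \text{ otherwise}.
\]
Thus $m$ chores of the last kind with total cost above $\ell u$, for an integer $\ell$, weigh at least $(\ell+1-m)u$.

\paragraph{Bundles before $B$ weigh at least $24u$.}
This is clear for two-chore bundles and for narrow three-chore bundles. In any other narrow bundle the first three chores exceed $6u$. So we may assume it has four chores and $a_4$ comes after $q_1$. Then (G) gives $a_1+a_2+a_3>58.5>21u$, so these three weigh at least $19u$. This suffices unless $a_4$ is small. In that event they cost more than $\tau-q_4>61>22u$, and weigh at least $20u$.

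Now take a wide bundle with a third chore. If $a_3$ precedes $q_1$, it weighs at least $6u$, and the heads weigh at least $18u$. Indeed, $a_1>26>9u$ and $a_2>24>8u$, and $a_2\le9u$ implies $a_1>28.5>10u$. Otherwise (G) gives $a_1+a_2>57-2\eps>20u$, so the heads weigh at least $19u$. If $a_3$ is small, they cost more than $22u$ and weigh at least $21u$.

\paragraph{The remaining chores.}
$B$ weighs more than $L$. The later bundles and $z$ comprise at least $5k-4$ chores, and at least $4k-4$ of them are not small. They weigh at least $24(k-1)u+4u$. So the total weight exceeds $nL+4u$.

\paragraph{Bins.}
Before contraction a bin costs at most $L+\eps$, and each contraction adds less than $\eps$. Call a contraction \emph{paid} if its bin contains a chore, reserved for it, whose cost exceeds its weight by at least $\eps$. A small chore qualifies, as $z-4u=1+7\eps/6$. So the contraction is paid when $a_1>66-2f$.

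If $a_1\le66-2f<\tau/2$, then $a_2=r_2\le L/2$, and no two-chore bundle follows. So at most one contraction is unpaid.

Suppose $\eps\le1.34$. Only medium chores can weigh more than they cost, by at most $\max(0,\,0.24-5\eps/24)$ each. A bin has at most four of them, since $5f>66+\eps$ and a bin with two contractions has a small chore. So every bin has excess at most $1.34$, plus $1.34$ for the unpaid contraction. A bin without exceptional chores weighs a multiple of $u>2.69$, so its excess is at most $0$. The total excess is at most $8\cdot1.34<10.77<4u$, a contradiction.

Suppose $\eps>1.34$. Now no chore weighs more than it costs. We show that all contractions are paid. Since Case 1 fails, there are two possibilities.
\begin{itemize}
\item Some chore exceeds $38.67$. Then $A_1$ has $a_2<27.4$. By (G), every chore other than $a_1$ that precedes $a_2$ exceeds $\tau-a_1\ge36+2\eps>38.67$. So every chore above $L/2$ exceeds $66-2f$.
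\item All chores are at most $38.67$, and the first chore $p$ of some wide bundle is not an owner. As $p>26>66-3z$, it lies in a three-chore bin, and $p<26.4$. The owner $x$ of this bin is below $27$, and its other head exceeds $38$. By Lemma~\ref{lem:tidy}(b), the bundle of $x$ is the first bundle, and no later one has two chores. The chore $p$ weighs $9u<p-1.7$, so it pays for the only possible contraction.
\end{itemize}
So every bin has excess at most $\eps<u$, and bins without exceptional chores have excess at most $0$. The total is at most $7\cdot1.51<10.7<4u$, a contradiction.

\subsection{Case 3: a small unallocated chore}
Contract all two-chore bundles. The target is $L$. By \eqref{eq:load}, every bin costs at most $L+3\eps$. A bin with at most four chores costs at most $L+2\eps$; this includes every bin with a head.

Call a bin \emph{crowded} if it has five chores and one of them costs at least $y$. By \eqref{eq:load}, this requires $\eps<0.51$, and the other four chores are below $13.01-\eps<L/5$. So every bin with a chore of cost at least $y$ costs less than $L+1.54$.

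A \emph{$d$-reduced} chore weighs its cost minus $d$. A \emph{discounted} chore weighs $z-0.95=11.05+\eps<L/5$. The chore $z$ weighs its cost. All chores not mentioned below are discounted.
\begin{enumerate}
\item In a wide bundle the heads are $2\eps$-reduced. If $a_3$ precedes $y$, it weighs $L/4$, and the total exceeds $52-4\eps+L/4$. Otherwise $a_1+a_2>59.99$ by (G), and the total exceeds $71.04-3\eps$.
\item In a narrow three-chore bundle each chore weighs $L/3$, except that $t_1,t_2,t_3$ weigh their costs.
\item Take a narrow four-chore bundle other than $B$. If $a_4$ precedes $y$, each chore weighs $L/4$. Otherwise $a_1+a_2+a_3>59.99$. These three are then $1.54$-reduced, and the total exceeds $66.4$.
\item In a narrow five-chore bundle with $a_5\ge L/5$, each chore weighs $L/5$. A narrow bundle with at least six chores, all discounted, weighs at least $66.3$.
\item Take a narrow five-chore bundle with $a_5<L/5$.
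\begin{enumerate}
\item If it is $\{r_1,\dots,r_5\}$, each chore $x$ weighs $\min(x,L/5)$. The total is at least $L-4.8(1-\eps)$. All later bundles have at least six chores, so this happens at most once.
\item Otherwise, if (G) holds and $a_4=r_4$, the first four chores cost more than $62.4$. They are $3\eps$-reduced, and the total exceeds $73.45-11\eps$.
\item Otherwise the first three cost more than $\frac34(78-13.2)=48.6$, by (G) or (D). They are $3\eps$-reduced, and the total exceeds $70.7-7\eps$.
\end{enumerate}
\item If $|B|=4$, then $q_1,q_2,q_3$ weigh their costs and $q_4$ weighs $\min(q_4,L/5)$. The total is at least $\min(L,\sigma+L/5)=L-(1.83-0.8\eps)$.
\end{enumerate}
As $\eps<0.72$, all bundles outside 5(a) and 6 weigh at least $L$. Including $z$, the total weight is at least $nL+5.37+6.6\eps$.

No chore weighs more than it costs, so a bin with a reduced chore has excess at most $0$. We ignore such bins. Call a bin \emph{exceptional} if it contains one of $t_1,t_2,t_3,q_1,q_2,q_3$.

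In a non-exceptional bin, all weights are $L/3$, $L/4$, or at most $L/5$. If it is overweight, then it is crowded. Indeed, an overweight four-chore bin would cost more than $2L/3+2z$ or $L/3+2y+z$, and both exceed $66+\eps$.

At most six chores below $L/5$ are neither reduced nor discounted: $z$, $q_4$, and four chores from 5(a). So all crowded bins but at most one contain a discounted chore. Such a bin has excess at most $3\eps-0.95<2\eps$. If it is not exceptional, its excess is at most
\[
3\eps-0.95-(y-L/4)\le2.75\eps-1.44<0.
\]

Apart from that one crowded bin, the bins of $t_1,t_2,t_3,q_1$ have excess at most $2\eps$ each, and those of $q_2,q_3$ at most $3\eps$ each. So the total excess is at most $14\eps$, plus $1.54$ if $\eps<0.51$. This is less than $5.37+6.6\eps$, both for $\eps<0.51$ and for $0.51\le\eps<0.72$. We have a contradiction.

\subsection{Case 4: the remaining instances}\label{app:rest}
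Contract all two-chore bundles. In the other wide bundles, replace each head by two chores of cost $z$, and do the same in its bin. By Lemma~\ref{lem:tidy}(d) this adds less than $\eps$, so \eqref{eq:load} still holds. These bundles now have at least five chores.

By Lemma~\ref{lem:tidy}(c), every bin now has four or five chores. In a four-chore bin all chores are at most $30-2\eps$. In a five-chore bin they are at most $18-2\eps$.

Give every chore weight $3$, and the members of $T$ a bonus of $2$. The target is $15$. A four-chore bin has excess equal to its bonus minus $3$, and a five-chore bin has excess equal to its bonus.

\paragraph{$B$ has three chores or does not exist.}
Give the first three chores of each narrow four-chore bundle no further bonus; they are already in $T$. The total weight is at least $15n+3$. Only bins containing $t_2$ or $t_3$ can be overweight. No bin contains three members of $T$, so a four-chore bin has excess at most $1$.

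Suppose $t_2$ is in a five-chore bin. Then $L<(30-2\eps)+(18-2\eps)+t_3$ and $t_3\le18-2\eps$. Up to our rounding error, this forces $\eps=0$ and $t_3=18$, which belongs to Case 3. So $t_2$ is in a four-chore bin.

If $t_3$ is in a five-chore bin, that bin has excess $2$. Then $t_2$ shares its bin with no member of $T$, since otherwise $t_1+t_2+t_3\le(42-\eps)+(18-2\eps)<L$. In all cases the total excess is at most $2$, a contradiction.

\paragraph{$B$ has four chores.}
Now $q_1+q_2+q_3>\sigma$. Let $Q$ contain the first three chores of every narrow four-chore bundle that precedes $B$ and does not meet $T$. We add chores of $B$ to $Q$ as follows.
\begin{enumerate}
\item[(i)] If $q_1>18.01-\eps/4$, add $q_1$.
\item[(ii)] Otherwise add $q_1$ and $q_2$. As Case 3 fails, $\eps\ge0.72$. Hence $q_2>(\sigma-q_1)/2\ge18.01-2\eps$.
\end{enumerate}
Give the members of $Q$ a bonus of $1$. The total weight is at least $15n+1$ in (i), and at least $15n+2$ in (ii).

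No member of $Q\cup T$ lies in a five-chore bin. Any two or more members of $Q$ have average cost above $\sigma/3>16.88$. Four members of $Q$ cannot share a bin, since $4\sigma/3>66+\eps$. Two of them cannot share a bin with a chore above $L/3$, since $L/3+33.76+z>66+\eps$. So only the group of Claim~\ref{cl:group} can have positive excess. Let it contain $b$ members of $Q$.

Suppose the group has three bins. Its excess is $b-3$, and its nine other chores cost less than $198+3\eps-L=132+4\eps$. If $b\ge4$, four members of $Q$ average less than $18-\eps/4$, which is impossible in (i). If $b\ge5$, five members average less than $16.8$, which is impossible in (ii).

Suppose the group has two bins. Its excess is $b$, and its five other chores cost less than $66+3\eps$. If $b\ge1$, a member of $Q$ is below $18-\eps$, which is impossible in (i). If $b\ge2$, two members average less than $15$, which is impossible in (ii).

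So the total excess is at most $0$ in (i) and at most $1$ in (ii). This last contradiction proves Lemma~\ref{lem:main}. \qed

\end{document}
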